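# Communication with Contextual Uncertainty Needs $n-O(1)$ Bits without Shared Randomness, and Noisy Shared Randomness Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players who agree on a function can often compute it with very short messages. We ask how much of this saving remains when each player knows the other's function only approximately. For one-way protocols with public coins and independent inputs, the loss is known to be a constant factor. Ghazi and Sudan (2017) left open (1) how large the loss is without shared randomness, where they proved an iterated-logarithm lower bound, and (2) whether noisy shared randomness is enough when the inputs are dependent. We answer both questions. A lower bound shows that functions with one-bit protocols can require $n-O(1)$ bits on uniform $n$-bit inputs, for any number of rounds. Sending the whole input is therefore essentially optimal. An upper bound shows that $\rho$-correlated coins allow functions with $k$-bit one-way protocols to be computed with $O(k/\rho^2+kI)$ bits, where $I$ is the mutual information of the inputs. The term $k/\rho^2$ cannot be improved.

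## 1 Introduction

Short messages work because sender and receiver interpret them in the same way. Often, this agreement is only approximate. For example:

1. A program reports a diagnostic category to a doctor whose own categories differ on a few borderline cases.
2. Two separately trained models agree on nearly all predictions, but their internal features come in a different order or with a different sign.

Two obstacles appear here. Each side has *private information*, namely its input. Each side is also *opaque*, since the other does not know exactly which rule it applies. Bordt and von Luxburg (2022) study both obstacles in a two-player bandit model and prove the same lower bound for each. Their proof for opacity moves the hidden data into a lookup table over a huge set of contexts, which then becomes part of one player's decision rule. In this way, an opaque rule acts as a very long private input.

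We apply this idea to an open problem in communication complexity. In the model of *contextual uncertainty* (Ghazi, Komargodski, Kothari and Sudan, 2016), Alice holds an input $x$ and a function $f$. Bob holds an input $y$ and a nearby function $g$, and wants to compute $g(x,y)$. If both functions have one-way protocols with $k$ bits, then $O(k(1+I))$ bits suffice. However, the protocol relies on perfectly shared random coins.

Can players who do not even share a function do without such coins? Ghazi and Sudan (2017) proved that private-coin protocols can need $\Omega(\log^{(t)}n)$ bits for constant $k$, where the number $t$ of iterated logarithms grows as the functions get closer. They note that their construction cannot give more than $\log\log n$, and ask for a substantially better bound. To our knowledge, the gap to the trivial upper bound $n$ has not been narrowed since. They also showed that noisy shared coins suffice for independent inputs, and ask whether this extends to dependent inputs.

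We obtain the following results.

- Without shared randomness, **one-bit functions can require $n-O(1)$ bits** under the uniform distribution (Theorem 3). The same bound holds for the sum of communicated bits and shared random bits, and this trade-off is tight (Proposition 2).
- With noisy shared coins, **$O(k/\rho^2+kI)$ bits suffice under every distribution** (Theorem 4). The error guarantee is the same as with perfect public coins.
- The lower bound extends to **every distribution with uniform marginals** (Theorem 5). Up to a factor of two, private-coin players can do no better than to transmit Alice's input.
- The term $k/\rho^2$ is **necessary** for one-way protocols, already for independent inputs (Theorem 6).

## 2 The model: Alice knows Bob's function only approximately

> 1. The players fix a protocol. They know a distribution $\mu$ and a family $\mathcal F$ of pairs of functions.
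> 2. An adversary chooses $(f,g)\in\mathcal F$.
> 3. Inputs $(x,y)\sim\mu$ are drawn. Alice receives $(f,x)$ and Bob receives $(g,y)$.
> 4. The players communicate, and Bob outputs a guess for $g(x,y)$.

*Figure 1: Communication with contextual uncertainty (Ghazi et al., 2016).*

### 2.1 Formal setup

Let $\mu$ be a distribution on a finite set $\mathcal X\times\mathcal Y$, and let $I=I(X;Y)$ for $(X,Y)\sim\mu$. Logarithms and entropies are in base 2. Functions take values in $\{\pm1\}$, and $\Delta(f,g)=\mathbb P_\mu(f\ne g)$. For $k\ge1$, the family $\mathcal F_{k,\epsilon,\delta}$ contains all pairs with $\Delta(f,g)\le\delta$ such that each of $f$ and $g$ has a deterministic $k$-bit one-way protocol with error at most $\epsilon$ under $\mu$.

The *cost* $C$ of a protocol is the maximal number of bits exchanged. Its *error* on $\mathcal F$ is the maximum, over $(f,g)\in\mathcal F$, of the probability that Bob's output differs from $g(x,y)$. This probability is over inputs and coins. A protocol has *advantage* $\gamma$ if its error is at most $(1-\gamma)/2$. Protocols may use any number of rounds unless we call them one-way.

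Both players always have unlimited private coins. We consider two additional resources.

- **$r$ public bits.** Both players see the same uniform string of length $r$. Private-coin protocols are the case $r=0$.
- **$\rho$-correlated coins.** Alice sees a uniform string $R$ of signs, of any finite length. Bob sees a copy $R'$ in which each sign is flipped independently with probability $(1-\rho)/2$.

### 2.2 Opaque tables as private information

**The table family.** Let $\mathcal X=\mathcal Y=\{0,1\}^n$. For a table $A:\{0,1\}^n\to\{\pm1\}$, define
$$f_A(x,y)=A(x)A(y),$$
$$\mathcal T_\delta=\{(f_A,f_B): A\text{ and }B\text{ differ in at most }\delta2^{n-1}\text{ entries}\}.$$
If both players know $A$, Alice just sends $A(x)$. By a union bound, $\mathcal T_\delta\subseteq\mathcal F_{1,0,\delta}$ whenever $\mu$ has uniform marginals.

**Where the difficulty lies.** Since $f_A=f_{-A}$, each player knows a table only up to sign. Alice's bit is useless until Bob knows which sign she has chosen. A convention such as $A(0)=1$ fails, because the adversary can change that entry. The players thus face a problem about two private strings of length $2^n$: are they almost equal or almost opposite?

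## 3 Two baselines for the communication cost

A first strategy ignores the functions and transmits $x$ by hashing, as in Slepian and Wolf (1973). Its performance is governed by
$$\lambda(h)=\mathbb P_\mu\big(\mu(x\mid y)<2^{-h}\big).$$

**Proposition 1 (Transmitting the input).** *For every $\mu$, every family, every integer $C\ge0$ and every $\theta\in(0,1)$, there is a one-way private-coin protocol with cost $C$ and error at most*
$$\tfrac12\lambda\big(C-\log(1/\theta)\big)+\theta.$$

The Supplement contains the proofs of all results. A second strategy is specific to the table family. The players align their signs at a random reference point.

**Proposition 2 (Using a reference point).** *Let $\mu$ have uniform marginals on $\{0,1\}^n$, and let $r,s\ge0$ be integers with $r+s\le n$. There is a one-way protocol with $r$ public bits and cost $s+1$ whose error on $\mathcal T_\delta$ is at most*
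$$\tfrac\delta2\big(1+2^{\,n-r-s}\big).$$

With $n$ public bits, a single bit of communication gives error $\delta$. Without public bits, Alice has to name the reference point, which is almost as expensive as naming $x$. Is there a cheaper way to agree on a sign?

## 4 A lower bound for players without shared randomness

There is not, even if the players may interact and only need to beat random guessing by a constant.

**Theorem 3 (Linear lower bound for one-bit functions).** *Let $\mu$ be uniform on $\{0,1\}^n\times\{0,1\}^n$ and let $\delta,\gamma\in(0,1]$. Every protocol with $r$ public bits, cost $C$ and advantage $\gamma$ on $\mathcal T_\delta$ satisfies*
$$r+C\ \ge\ n-\log\frac{2}{\min\{\delta,\gamma\}}.$$

The proof is in Supplement A.4. It departs from the table construction of Bordt and von Luxburg in one important respect. They draw the table from a distribution that is fixed in advance. This cannot work here: against a fixed distribution on $\mathcal T_\delta$, some fixed reference point is as good as a random one. We therefore choose the table after seeing the protocol.

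There are at most $D=2^{r+C}$ transcripts, counting the public bits. Using the Borsuk–Ulam theorem, we find a table with at most $D$ random entries such that no transcript is correlated with $A(x)$. Bob receives one realization of this table. If $D$ is much smaller than $2^n$, the two functions are close, and yet Bob learns almost nothing about the bit he needs.

**Remark 1.** The trade-off is tight. For $2^{-n}\le\delta\le1/4$, use Proposition 2 with $r+s=\lceil\log(\delta2^n)\rceil+1$. This gives advantage $1/4$ with $r+C\le n-\log(1/\delta)+3$, within four bits of Theorem 3. Note also that the lower bound remains linear for exponentially small uncertainty, such as $\delta=2^{-n/2}$.

**Remark 2.** In the standard model, $O(\log n)$ extra bits replace public coins (Newman, 1991). Ghazi and Sudan point out that no analogue is known under uncertainty. Theorem 3 shows that none exists. Newman's sampling argument does give an overhead of $\log\log|\mathcal F|+O(1)$, at a small constant loss in error. This is optimal at every scale: apply Theorem 3 to tables that depend only on the first $t$ input bits. In particular, functions with $n$-bit descriptions can need $\log n-O(1)$ bits.

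## 5 Efficient communication for players with noisy shared coins

We now show that noisy shared coins remove this difficulty. The public-coin protocol of Ghazi et al. (2016) lets both players agree on samples from $\mu(\cdot\mid x)$, which relies on identical coins. Our protocol does not sample inputs at all.

**Theorem 4 (Noisy coins suffice under every distribution).** *For every $\mu$, $\rho\in(0,1]$ and $\theta\in(0,1)$, there is a one-way protocol with $\rho$-correlated coins whose error on $\mathcal F_{k,\epsilon,\delta}$ is at most $\epsilon+2\delta+\theta$, and whose cost is*
$$O\left(\frac{k\log(2/\theta)}{\rho^2\theta^2}+\frac{kI}{\theta^4}\right).$$

The protocol is shown in Figure 2 and analyzed in Supplement A.5. It has three parts. First, Alice sends a deterministic message $\sigma(x)$, where the map $\sigma$ does not depend on the functions. Given this message, every short description of $x$ is almost independent of $y$. Second, Alice privately replaces $f$ by a smoothed function $\phi$. This is needed because the values of $f$ outside the support of $\mu$ are arbitrary. Third, she sends a sketch of her row of $\phi$, from which Bob selects the best of his $2^k$ decoding rules.

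> **Parameters:** a clipping level $b$ and a number of repetitions $q$.
>
> **Initialization:** Bob fixes a $k$-bit protocol for $g$, with decoding rules $G_j:\mathcal Y\to\{\pm1\}$ for $j\in\{0,1\}^k$.
>
> 1. Alice sends $\sigma(x)$. Let $\nu$ be the law of $Y$ given $\sigma(X)=\sigma(x)$.
> 2. Alice forms $\xi=(\sqrt{\nu(y')}\,\phi(x,y'))_{y'\in\mathcal Y}$. Bob forms $\zeta_j=(\sqrt{\nu(y')}\,G_j(y'))_{y'\in\mathcal Y}$.
> 3. For $i=1,\dots,q$, Alice takes a fresh block $R_i\in\{\pm1\}^{\mathcal Y}$ of her coins. She sends a random sign $\tau_i$ with mean $\mathrm{clip}_{[-b,b]}(\langle R_i,\xi\rangle)/b$.
> 4. Bob computes $\hat c_j=\frac{b}{\rho q}\sum_i\tau_i\langle R'_i,\zeta_j\rangle$ for every $j$.
> 5. Bob outputs $G_{\hat\jmath}(y)$, where $\hat\jmath$ is the first maximizer of $\hat c_j$.

*Figure 2: A one-way protocol with $\rho$-correlated coins.*

The cost of dependence is paid in Step 1, which uses no randomness. This is why $I$ and $1/\rho^2$ are added rather than multiplied.

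## 6 The lower bound beyond independent inputs

Dependent inputs look like a source of noisy shared randomness. One might hope that they can replace the coins in Theorem 4. The next result rules this out for all distributions with uniform marginals.

**Theorem 5 (Transmitting the input is optimal up to a factor of two).** *Let $\mu$ have uniform marginals on $\{0,1\}^n$, and let $0<\theta\le\delta/2\le1/2$. Every protocol with $r$ public bits and cost $C$ has error at least*
$$\tfrac12\lambda\big(r+2C+3\log(1/\theta)\big)-\tfrac32\theta$$
*on $\mathcal T_\delta$.*

The proof is in Supplement A.6. For $r=0$, the bound matches Proposition 1 except for the factor two in front of $C$ and the terms in $\theta$.

For example, let $y$ be a copy of $x$ in which each bit is flipped with a fixed probability $p\in(0,1/2]$. Let $H_2$ denote the binary entropy. Then $-\frac1n\log\mu(x\mid y)\to H_2(p)$ in probability. For fixed $\delta,\gamma\in(0,1)$, the private-coin cost of $\mathcal T_\delta$ thus lies between $(\frac12-o(1))H_2(p)n$ and $(1+o(1))H_2(p)n$.

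## 7 How costly is noise in the shared coins?

As $\rho$ tends to zero, correlated coins turn into private coins. The following theorem describes the transition from Theorem 4 to Theorem 3.

**Theorem 6 (Lower bounds in the correlation).** *Let $\delta,\gamma,\rho\in(0,1]$ and $\eta=\min\{\delta,\gamma\}/4$. Consider a protocol with $\rho$-correlated coins and cost $C$.*

*(a) Let $\mu$ be uniform, with $\mathcal X=\{0,1\}^n$ and $\mathcal Y=\{0,1\}^n\times\{1,\dots,k\}$. If the protocol is one-way and has advantage $\gamma$ on $\mathcal F_{k,0,\delta}$, then*
$$C\ge\min\big\{c_\gamma k/\rho^2,\ n-k-\log(1/\eta)\big\},$$
*where $c_\gamma>0$ depends only on $\gamma$.*

*(b) Let $\mu$ be uniform on $\{0,1\}^n\times\{0,1\}^n$. If the protocol has advantage $\gamma$ on $\mathcal T_\delta$, with any number of rounds, then*
$$C\ge\min\big\{\gamma^2/(8\rho^2)-1,\ n-\log(1/\eta)\big\}.$$

The proof is in Supplement A.7. Fix $\delta\in(0,1/4)$ and a target error in $(2\delta,1/2)$, and let $k\le n/2$ with $n$ large. In the setting of part (a), the one-way cost is then $\Theta(\min\{n,k/\rho^2\})$. In particular, the protocol of Ghazi and Sudan for independent inputs is optimal.

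## 8 Related Literature

Communication between parties with imperfectly shared knowledge has been studied for unknown languages (Goldreich et al., 2012), mismatched priors (Juba et al., 2011; Haramaty and Sudan, 2014) and noisy shared coins (Canonne et al., 2015). The closest work to ours is Ghazi and Sudan (2017). Their Theorem 1.1 is the iterated-logarithm bound, and their Theorem 1.2 gives $O_\theta(k/\rho^2)$ bits for product distributions. Both questions that we answer appear in their Section 7.

The factorization of private-coin protocols that we use goes back to Paturi and Simon (1986). Hatami, Hosseini and Meng (2023) applied the Borsuk–Ulam theorem to the sign-rank of Gap Hamming Distance, and Frick et al. (2026) sharpened their bound. Our proof of Theorem 3 can be read as a reduction from that problem on strings of length $2^n$. Given the reduction, those bounds would also yield a linear lower bound. We argue directly, because Theorems 5 and 6 need a more flexible statement. That statement, Lemma 7, is a variant of necklace splitting (Hobby and Rice, 1965; Alon, 1987). Similar variants for non-additive functions appear in fair division (Hollender et al., 2025), and we claim no novelty for it.

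The sketch in Figure 2 follows the inner product estimation of Canonne et al. (2015), which Ghazi and Sudan also use. Bob's selection among decoding rules is from Ghazi et al. (2016). The two preprocessing steps adapt weak regularity (Frieze and Kannan, 1999) and dense models (Green and Tao, 2008; Reingold et al., 2008).

## 9 Discussion

**A little opacity is enough.** In the bandit model of Bordt and von Luxburg, the hard instances involve a table that is entirely unknown to the other player. Here, the players agree on all but a small fraction of the table, up to sign. Without shared randomness, this already removes essentially all benefit of having a simple function.

**What shared coins provide.** The players use their coins to choose a frame of reference that the adversary cannot anticipate. Theorem 3 shows that a few perfectly shared bits do not suffice for this. Theorem 4 shows that many noisy ones do.

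**Limitations.** The functions in Theorem 3 have exponentially long descriptions, which is unavoidable by Remark 2. We do not know whether the factor two in Theorem 5 is necessary, and that theorem does not cover non-uniform marginals. We do not address the sharpness of the term $kI$ in Theorem 4, which is the same as in the public-coin bound. Finally, we make no claims about running time.

---

# Supplement

## A Proofs of the results in the main text

Throughout, $N=2^n$.

### A.1 Two tools

**Factorization of protocols.** Consider a protocol with $r$ public bits and cost $C$. We cut its tree at depth $C$, so that the cost bound holds on all inputs, including those outside the support of $\mu$. Let $m$ denote the public string together with the transcript. It takes at most $2^{r+C}$ values. On inputs $(f,x)$ and $(g,y)$, its probability is
$$2^{-r}\alpha_m(f,x)\beta_m(g,y).$$
Here $\alpha_m\in[0,1]$ is the probability that Alice's private coins are consistent with her messages in $m$, and $\beta_m$ is defined likewise for Bob. Given $m$, the mean of Bob's output $O$ is a function $o_m(g,y)\in[-1,1]$. Thus, for fixed inputs,
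$$\mathbb E[O]=2^{-r}\sum_m\alpha_m(f,x)\beta_m(g,y)o_m(g,y),\qquad\sum_m\alpha_m(f,x)\beta_m(g,y)=2^r.\tag{1}$$

For tables $A$ and $B$, define vectors in $\mathbb R^N$ by
$$a_m^A(x)=\alpha_m(f_A,x)A(x),\qquad b_m^B(y)=\beta_m(f_B,y)\,o_m(f_B,y)\,B(y).$$
Since $f_{-A}=f_A$, we have
$$a_m^{-A}=-a_m^A.\tag{2}$$

**Balanced tables.** We use Dold's theorem (Dold, 1983; Matoušek, 2003, Chapter 6): for a nontrivial finite group $\Gamma$, there is no continuous equivariant map from an $\ell$-connected $\Gamma$-space to a free $\Gamma$-complex of dimension at most $\ell$. For $p=2$, the proof below needs only the Borsuk–Ulam theorem.

**Lemma 7.** *Let $p$ be prime and let $u:\mathbb Z_p^N\to\mathbb R^D$ be any function. There is a random table $A\in\mathbb Z_p^N$, with all but at most $(p-1)D$ entries deterministic, such that $\mathbb E\,u(A+s)$ is the same for all $s\in\mathbb Z_p$. Here $s$ is added to every entry.*

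*In particular, if $u:\{\pm1\}^N\to\mathbb R^D$ is odd, there is a random table with at most $D$ non-deterministic entries and $\mathbb E\,u(A)=0$.*

*Proof.* The case $D=0$ is trivial. Let $d=(p-1)D\ge1$, and let $K$ be the join of $d+1$ copies of $\mathbb Z_p$. A point $z\in K$ consists of weights $t_0,\dots,t_d\ge0$ with sum one and labels $s_0,\dots,s_d\in\mathbb Z_p$, where $s_i$ is disregarded if $t_i=0$. The space $K$ is $(d-1)$-connected. The group $\mathbb Z_p$ acts on it by adding a constant to all labels, which we write as $z+s$.

Given $z$, cut $[0,N]$ into consecutive intervals of lengths $Nt_0,\dots,Nt_d$, labelled $s_0,\dots,s_d$. Draw the entries of a table $A_z$ independently. Entry $i$ equals $s$ with probability equal to the length of the part of $[i-1,i]$ that has label $s$. There are $d$ cuts, so at most $d$ entries are non-deterministic. The probabilities are continuous in $z$, and hence so is $U(z)=\mathbb E\,u(A_z)$. Moreover, $A_{z+s}$ has the law of $A_z+s$.

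Define
$$\Phi(z)=\Big(U(z+s)-\frac1p\sum_{s'\in\mathbb Z_p}U(z+s')\Big)_{s\in\mathbb Z_p}.$$
This map takes values in the space $W=\{(w_s)\in(\mathbb R^D)^p:\sum_sw_s=0\}$, which has dimension $d$. It is equivariant when $\mathbb Z_p$ acts on $W$ by cyclic shifts. As $p$ is prime, a vector fixed by a nonzero shift has equal components, and is therefore zero. So the action on the unit sphere of $W$ is free.

If $\Phi$ had no zero, $\Phi/\|\Phi\|$ would map $K$ equivariantly to a free sphere of dimension $d-1$, contradicting Dold's theorem. At a zero $z$, the table $A_z$ has the required property.

For $p=2$ and odd $u$, this gives $\mathbb E\,u(A)=\mathbb E\,u(-A)=-\mathbb E\,u(A)$. ∎

### A.2 Proof of Proposition 1

Let $h=C-\log(1/\theta)$. Bob's list $\{x':\mu(x'\mid y)\ge2^{-h}\}$ has at most $2^h$ elements. Consider a uniformly random hash function from $\mathcal X$ to $\{0,1\}^C$. The probability that a list element other than $x$ has the same hash as $x$ is at most $2^{h-C}=\theta$. Fix a hash function for which this holds on average over $\mu$.

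Alice sends the hash of $x$. If some list element $x'$ has this hash, Bob outputs $g(x',y)$ for the first one. Otherwise he tosses a coin. Without a collision, he is correct when $x$ is in the list, and errs with probability $1/2$ when it is not. ∎

### A.3 Proof of Proposition 2

Form $z\in\{0,1\}^n$ from the $r$ public bits, $s$ private random bits of Alice, and $n-r-s$ zeros. Alice sends her $s$ bits and $f_A(x,z)$. Bob outputs
$$f_A(x,z)f_B(z,y)=A(x)A(z)B(z)B(y).$$
This is correct if $A(x)=B(x)$ and $A(z)=B(z)$. These conditions fail with probability at most $\delta/2$ and $\delta2^{n-1}/2^{r+s}$, respectively. ∎

### A.4 Proof of Theorem 3

Let $D=2^{r+C}$. If $D>\delta N/2$, the claim holds. Assume therefore that $D\le\delta N/2$.

Put $u_m(A)=\frac1N\sum_xa^A_m(x)$ and $v_m(B)=\frac1N\sum_yb_m^B(y)$. By (2), the map $u=(u_m)_m$ is odd. Lemma 7 gives a random table $A$ with $\mathbb E\,u(A)=0$ and at most $D$ non-deterministic entries. Fix any table $B$ in its support. Every realization of $A$ differs from $B$ in at most $D$ entries, so $(f_A,f_B)\in\mathcal T_\delta$.

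Run the protocol on this random pair. Since $x$ and $y$ are independent and uniform, (1) gives
$$\mathbb E[O\,A(x)B(y)]=2^{-r}\sum_m\mathbb E[u_m(A)]\,v_m(B)=0.$$
The protocol has advantage $\gamma$ for every realization of $A$. Therefore
$$\gamma\le\mathbb E[O\,B(x)B(y)]\le\mathbb E[O\,A(x)B(y)]+2\,\mathbb P\big(A(x)\ne B(x)\big)\le\frac{2D}{N}.$$
Hence $D\ge\gamma N/2$, which proves the claim. ∎

### A.5 Proof of Theorem 4

We prove the error bound $\epsilon+2\delta+5\theta$. Replacing $\theta$ by $\theta/5$ then gives the theorem. Let $J=\lceil1/\theta^2\rceil$ and $L=(J+1)k$.

**Step 1: The first message.** There is a function $\sigma$ on $\mathcal X$, with at most $LI/\theta^2$ output bits, such that
$$I\big(w(X);Y\mid\sigma(X)\big)\le\theta^2\quad\text{for all }w:\mathcal X\to\{0,1\}^L.\tag{3}$$
To construct it, start with the empty string and append any $w$ that violates (3). By the chain rule, each step increases $I(\sigma(X);Y)$ by more than $\theta^2$. This quantity never exceeds $I$, so there are at most $I/\theta^2$ steps. The construction depends only on $\mu$, $k$ and $\theta$.

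Let $\bar\mu(x,y)=\mathbb P(X=x)\,\mathbb P(Y=y\mid\sigma(X)=\sigma(x))$. The left side of (3) is the relative entropy between the laws of $(\sigma(X),w(X),Y)$ under $\mu$ and under $\bar\mu$. By Pinsker's inequality, every $[-1,1]$-valued function $\psi$ of $(\sigma(x),w(x),y)$ satisfies
$$|\mathbb E_\mu\psi-\mathbb E_{\bar\mu}\psi|\le\sqrt{2\ln2}\;\theta\le2\theta.\tag{4}$$

**Step 2: The smoothed function.** For a function $v$ on $\mathcal X$, write
$$\phi_v(x,y)=\mathbb E_\mu\big[f(X,Y)\mid\sigma(X)=\sigma(x),\,v(X)=v(x),\,Y=y\big],$$
with value zero if the conditioning event has probability zero. Alice finds a $v$ with at most $Jk$ output bits such that
$$\|\phi_{(v,a)}-\phi_v\|_{L^2(\mu)}\le\theta\quad\text{for all }a:\mathcal X\to\{0,1\}^k.\tag{5}$$
Again, she starts with the empty string and appends any violating $a$. By orthogonality, each step increases $\|\phi_v\|^2_{L^2(\mu)}\le1$ by more than $\theta^2$. So there are at most $J$ steps. She sets $\phi=\phi_v$. Bob does not need to know $v$ or $\phi$.

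Call $H:\mathcal X\times\mathcal Y\to\{\pm1\}$ *simple* if it is a function of $(a(x),y)$ for some $a:\mathcal X\to\{0,1\}^k$. In this case $\mathbb E_\mu[fH]=\mathbb E_\mu[\phi_{(v,a)}H]$, which is within $\theta$ of $\mathbb E_\mu[\phi H]$ by (5). Moreover, (4) applies to $\psi=\phi H$ with $w=(v,a)$. We conclude that
$$\big|\mathbb E_\mu[fH]-\mathbb E_{\bar\mu}[\phi H]\big|\le3\theta\quad\text{for all simple }H.\tag{6}$$

**Step 3: The sketch.** Fix $x$. The vectors in Figure 2 satisfy $\|\xi\|\le1$ and $\|\zeta_j\|=1$. Let $c_j=\langle\xi,\zeta_j\rangle$ and $b=2\sqrt{\ln(2/\theta)}$.

Consider one repetition and drop its index. Write $S=\langle R,\xi\rangle$, and let $\tilde S$ be its clipped value. Alice draws $\tau$ with private coins, so $\tau$ and $R'$ are independent given $R$. Since $\mathbb E[R'\mid R]=\rho R$,
$$\mathbb E\,\hat c_j=\mathbb E[\tilde S\langle R,\zeta_j\rangle],\qquad\text{whereas}\qquad c_j=\mathbb E[S\langle R,\zeta_j\rangle].$$
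By Hoeffding's inequality,
$$\mathbb E(S-\tilde S)^2=\int_0^\infty2t\,\mathbb P(|S|>b+t)\,dt\le\int_0^\infty4t\,e^{-(b^2+t^2)/2}\,dt=4e^{-b^2/2}=\theta^2.$$
As $\mathbb E\langle R,\zeta_j\rangle^2=1$, the Cauchy–Schwarz inequality gives $|\mathbb E\,\hat c_j-c_j|\le\theta$.

Hoeffding's inequality also gives $\mathbb P(|\tau\langle R',\zeta_j\rangle|>t)\le2e^{-t^2/2}$. After centering, these variables are thus subgaussian with an absolute constant. The $q$ repetitions are independent, so the maximal inequality for $2^k$ subgaussian variables yields
$$\mathbb E\max_j|\hat c_j-\mathbb E\,\hat c_j|=O\Big(\frac b\rho\sqrt{k/q}\Big).$$
This is at most $\theta$ for a suitable $q=O(b^2k/(\rho\theta)^2)$. Hence $\mathbb E\max_j|\hat c_j-c_j|\le2\theta$, and
$$\mathbb E\,c_{\hat\jmath}\ge\max_jc_j-4\theta.\tag{7}$$

**Step 4: Error and cost.** Let $G$ be the function computed by Bob's $k$-bit protocol for $g$. It is simple, and $\Delta(G,g)\le\epsilon$.

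For fixed $f$, $g$ and fixed coins of both players, the index $\hat\jmath$ depends only on $x$. So Bob's output $H(x,y)=G_{\hat\jmath}(y)$ is simple too. By the definition of $\bar\mu$,
$$\mathbb E_{\bar\mu}[\phi H]=\mathbb E_x\,c_{\hat\jmath}\qquad\text{and}\qquad\mathbb E_{\bar\mu}[\phi G]\le\mathbb E_x\max_jc_j.$$
Apply (6) to $H$ and $G$, average over the coins, and use (7). This gives
$$\mathbb E\,\mathbb E_\mu[fH]\ge\mathbb E_\mu[fG]-10\theta.$$
Equivalently, $\mathbb E\,\Delta(H,f)\le\Delta(G,f)+5\theta\le\epsilon+\delta+5\theta$. The triangle inequality yields $\mathbb E\,\Delta(H,g)\le\epsilon+2\delta+5\theta$. The cost is at most $LI/\theta^2+q$. ∎

### A.6 Proof of Theorem 5

Let $h=r+2C+3\log(1/\theta)$ and $\mathcal L=\{(x,y):\mu(x\mid y)<2^{-h}\}$. Define the $N\times N$ matrix
$$T(x,y)=N\mu(x,y)\,1_{\mathcal L}(x,y).$$
The marginals are uniform, so $N\mu(x,y)=\mu(x\mid y)$. The entries of $T$ are therefore at most $2^{-h}$, and they sum to at most $N$. Hence $\|T\|_F^2\le2^{-h}N$.

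Let $s=\theta2^{-C/2}$. Split the singular value decomposition as $T=T_1+T_2$, where $T_1$ contains the singular values above $s$. Then
$$\|T_2\|_{\mathrm{op}}\le s,\qquad\operatorname{rank}T_1\le2^{C-h}N/\theta^2.$$

The map $u(A)=(T_1^\top a_m^A)_m$ is odd by (2). It takes values in a fixed linear space of dimension at most $2^{r+C}\operatorname{rank}T_1\le\theta N$. Lemma 7 gives a random table $A$ with $\mathbb E\,u(A)=0$ and at most $\theta N$ non-deterministic entries. Fix $B$ in its support. Since $\theta\le\delta/2$, the pair $(f_A,f_B)$ always lies in $\mathcal T_\delta$.

By (1),
$$\mathbb E[O\,A(x)B(y)1_{\mathcal L}]=\frac{2^{-r}}N\,\mathbb E_A\sum_m\langle a_m^A,Tb_m^B\rangle=\frac{2^{-r}}N\,\mathbb E_A\sum_m\langle a_m^A,T_2b_m^B\rangle.\tag{8}$$
The contribution of $T_1$ vanishes because $B$ is fixed and $\mathbb E\,u(A)=0$.

For a fixed realization of $A$, let $\bar\alpha_m$ and $\bar\beta_m$ be the averages of $\alpha_m(f_A,\cdot)$ and $\beta_m(f_B,\cdot)$ over $\{0,1\}^n$. Then $\|a_m^A\|^2\le N\bar\alpha_m$ and $\|b_m^B\|^2\le N\bar\beta_m$. Averaging the second identity in (1) over all pairs $(x,y)$ gives $\sum_m\bar\alpha_m\bar\beta_m=2^r$. By the Cauchy–Schwarz inequality,
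$$\frac{2^{-r}}N\sum_m\langle a_m^A,T_2b_m^B\rangle\le2^{-r}s\sum_m\sqrt{\bar\alpha_m\bar\beta_m}\le2^{-r}s\sqrt{2^{r+C}\,2^r}=\theta.$$
So (8) is at most $\theta$. The complement of $\mathcal L$ has probability $1-\lambda(h)$, and $\mathbb P(A(x)\ne B(x))\le\theta$. Therefore
$$\mathbb E[O\,B(x)B(y)]\le\theta+\big(1-\lambda(h)\big)+2\theta.$$
For some realization of $A$, the error is thus at least $\lambda(h)/2-3\theta/2$. ∎

### A.7 Proof of Theorem 6

We use two known facts about $\rho$-correlated strings $R$ and $R'$.

- If $M-R-R'$ is a Markov chain, then $I(M;R')\le\rho^2I(M;R)$ (Ahlswede and Gács, 1976).
- Let $\Pi$ be the transcript of an interactive private-coin protocol on inputs $R$ and $R'$. Let $P^\rho_\Pi$ be its law, and $P^0_\Pi$ its law when the strings are independent. Then $D_{\mathrm{KL}}(P_\Pi^\rho\,\|\,P_\Pi^0)\le\rho^2I(\Pi;R,R')$ (Hadar et al., 2019, inequality (10) of the arXiv version).

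#### A.7.1 One-way protocols

Assume that $C\le n-k-\log(1/\eta)$, since otherwise we are done. Let $p\le2^k$ be prime and let $e:\mathbb Z_p\to\{\pm1\}^k$ be injective. For a table $A:\{0,1\}^n\to\mathbb Z_p$, define
$$F_A\big(x,(y,j)\big)=e_j\big(A(x)-A(y)\big).$$
This function has an exact $k$-bit one-way protocol, and $F_{A+s}=F_A$ for all $s\in\mathbb Z_p$.

Let $M$ be Alice's message on input $(F_A,x)$. Put $u_m(A)=\mathbb P(M=m,\,A(x)=0)$, where the probability is over $x$ and all of her coins. Then
$$u_m(A+s)=\mathbb P(M=m,\,A(x)=-s).$$
Apply Lemma 7 with $D=2^C$. For the resulting random table, the variable $V=A(x)$ is uniform on $\mathbb Z_p$ and independent of $M$. At most $(p-1)2^C\le\eta N$ entries are non-deterministic. Fix $B$ in the support. Then $(F_A,F_B)\in\mathcal F_{k,0,\delta}$ for every realization.

The coins $(R,R')$ are independent of $(A,x)$, and $M-R-R'$ is a Markov chain given $V$. Hence
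$$I(V;M,R')=I(V;R'\mid M)\le I(V,M;R')=I(M;R'\mid V)\le\rho^2C.\tag{9}$$

Since $\mathbb P(A(x)\ne B(x))\le\eta$, Bob's output differs from $e_j(V-B(y))$ with probability at most $(1-\gamma)/2+\eta\le\frac12-\frac\gamma4$. Fix a value of $y$ for which this bound holds conditionally. The pair $(y,j)$ and Bob's private coins are independent of $(V,M,R')$. Put $\kappa=1-H_2(\frac12-\frac\gamma4)\in(0,1)$.

We now make two choices of $p$ and $e$.

First, take a prime with $2^{k-1}<p\le2^k$, which exists by Bertrand's postulate. The $k$ signs $e_j(V-B(y))$ determine $V$. Fano's inequality for each sign and the concavity of $H_2$ give $H(V\mid M,R')\le k(1-\kappa)$. By (9),
$$\rho^2C\ge\log p-k(1-\kappa)\ge\kappa k-1.$$

Second, take $p=2$ and $e_j(s)=(-1)^s$ for all $j$. Bob's output is now a guess for $V$ itself, so $H(V\mid M,R')\le1-\kappa$. By (9), $\rho^2C\ge\kappa$.

Use the first bound if $\kappa k\ge2$, and the second otherwise. In both cases, $\rho^2C\ge\kappa^2k/2$. ∎

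#### A.7.2 Interactive protocols

Assume that $C+1\le\gamma^2/(8\rho^2)$, since otherwise we are done. Fix $(f,x)$ and $(g,y)$, and append Bob's output to the transcript. Now replace $R$ and $R'$ by independent strings. By the inequality of Hadar et al. and Pinsker's inequality, the mean of the output changes by at most
$$\sqrt{2\ln2\cdot\rho^2(C+1)}\le\gamma/2.$$
The original protocol, run with independent strings, is therefore a private-coin protocol with cost $C$ and advantage $\gamma/2$ on $\mathcal T_\delta$. Theorem 3 gives
$$C\ge n-\log\frac{2}{\min\{\delta,\gamma/2\}}\ge n-\log(1/\eta).\qquad∎$$
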